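# Optimal Communication for Distributed Particle Filters with Linear Speed-Up

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential Monte Carlo on a network of $n$ processors that hold $m$ particles each. Resampling keeps the method stable over long horizons, but it forces particles to move between processors, and it has been open how far this interaction can be reduced. We determine the answer in terms of communication volume. If $B$ particles cross links per time step on average, the best time-uniform mean squared error of any filter with unbiased resampling is of order $1/(m\min\{n,1+mB\})$. The same order holds for the bias per step of the log-likelihood estimate. Upper and lower bounds match up to constants for every connected network, all $n,m,B$, and every model satisfying standard stability assumptions and a non-degeneracy condition. In particular, the accuracy of a single filter with $nm$ particles costs $\Theta(n/m)$ transmissions per step, whatever the topology. If $m\gtrsim\log^2 n$, the same accuracy is possible with particles travelling at most three links per step, at the price of a poly-logarithmic factor in communication.

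## 1 Introduction

Sequential Monte Carlo methods, or particle filters [8], approximate a sequence of distributions by a population of weighted samples. They are used for inference in latent-variable models, as unbiased likelihood estimators inside Markov chain Monte Carlo [1], as variational objectives [13], and to steer language models [7]. For stable models, a filter with $N$ particles has mean squared error $O(1/N)$ uniformly in time, and its likelihood estimate has relative second moment $e^{O(t/N)}$ after $t$ steps [4, 6].

Both guarantees rely on resampling, in which any particle may replace any other. Simulation is easy to divide among processors, whereas resampling moves particles between them. This is costly when a particle is a large object, such as the state of a simulator. Whiteley, Lee and Heine [21] asked how far the interaction between particles can be reduced while keeping these two guarantees.

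Several schemes address this question. Bolić, Djurić and Hong [3] proposed exchanging particles between neighbouring processors. Míguez and Vázquez [15] proved time-uniform convergence of that scheme under an unverified hypothesis on the weights. Heine and Whiteley [10] showed that, on a ring with a fixed number of particles per processor, it does not in general converge uniformly at the Monte Carlo rate. The adaptive $\alpha$SMC algorithms of [21], and related tree and butterfly schemes [11, 12], monitor the effective sample size and interact as much as is needed to restore it. Island filters [20] copy whole local populations. Sen and Thiery [18] proved stability for a fixed interaction matrix with a sufficiently large spectral gap, so that a constant fraction of the interaction takes place between processors. To our knowledge, none of these methods comes with a communication bound that decreases with $m$, and no lower bound on communication volume covers general resampling rules.

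### 1.1 Contributions

We measure interaction by the number of times a particle crosses a link, and we determine its optimal trade-off with accuracy.

Firstly, we give a filter that attains both centralised guarantees on any connected network while each link carries $O(1/m)$ particles per step on average. Its communication schedule is drawn in advance and does not depend on the weights. Secondly, we prove a matching lower bound at every communication budget. It covers all unbiased resampling rules, including adaptive rules with free access to the state of the whole network, and it holds for each non-degenerate model separately. Thirdly, we show that exchanges of bounded range suffice once $m\gtrsim\log^2n$.

The proofs use several earlier ideas. Propagating local sampling errors through the Feynman–Kac semigroup is classical [6]. Richards and Rebeschini [16] bound the network error of distributed gradient descent by separating the population dynamics from the mixing on the network, which reduces its leading term to the meeting probability of two random walks. We use the same separation. Colliding walks also appear in the asymptotic variance formula of [10]. Summarising a population by resampled particles that carry its total weight is studied in [14], and hierarchical groupings appear in [11, 12, 21]. Our bounded-range scheme uses the unpredictable paths of [2, 9]. The square roots in our lower bound are a form of the fractional moment method for directed polymers [5].

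Section 2 gives the setting and Section 3 the main result. Section 4 states the general bound behind both algorithms, and Section 5 lists open directions. The appendices contain remarks, a proof scheme and the full proofs.

## 2 Setup

### 2.1 Inference problem: filtering and likelihood estimation

Let $\mathsf X$ be a standard Borel space. We are given an initial law $\pi_0$, Markov kernels $M_1,M_2,\dots$ and bounded positive potentials $g_0,g_1,\dots$. Define
$$Q_{s+1}(x,dy)=g_s(x)M_{s+1}(x,dy),\qquad Q_{s,t}=Q_{s+1}\cdots Q_t,\qquad h_{s,t}=Q_{s,t}1,$$
where $Q_{t,t}$ is the identity. The quantities to be estimated are
$$Z_t=\pi_0(h_{0,t}),\qquad \pi_t=\pi_0Q_{0,t}/Z_t .$$
In a hidden Markov model these are the marginal likelihood and the prediction filter.

The network is a connected undirected graph $G$ with $n$ nodes. Each node has $m$ slots for particles.

**Notation.** We write $\mu(f)=\int f\,d\mu$ and $\operatorname{osc}f=\sup f-\inf f$. The norm $\|\cdot\|$ is Euclidean, $|V|$ is the sum of the entries of a non-negative vector $V$, and $u=(1/n,\dots,1/n)$. We write $i\in v$ if slot $i$ belongs to node $v$.

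### 2.2 Assumptions

The first two assumptions express stability of the model.

**Assumption 1.** There is $\delta\ge1$ such that $h_{s,t}(x)\le\delta\,h_{s,t}(y)$ for all $s\le t$ and all $x,y$.

**Assumption 2.** There is $\beta<\infty$ such that $\sum_{s=0}^t\operatorname{osc}(Q_{s,t}\varphi/h_{s,t})\le\beta$ for all $t$ and all $|\varphi|\le1$.

Both follow from the standard conditions $g_t(x)\le\delta_0g_t(y)$ and $M_t(x,\cdot)\le\epsilon M_t(y,\cdot)$; see [21, Section 4] and [6, Proposition 4.3.6]. Assumption 1 applies in particular to $g_s=h_{s,s+1}$.

The third assumption is used only for the lower bound.

**Assumption 3.** There is $\kappa>0$ such that, for all $1\le s<t$ and all $x$,
$$\operatorname{Var}_{M_s(x,\cdot)}(h_{s,t})\ge\kappa\,\big(M_sh_{s,t}(x)\big)^2 .$$

Some condition of this kind is necessary, since constant potentials require no resampling. Under the standard conditions above, it holds if for each $s$ there are two sets, with $M_s(x,\cdot)$-probabilities uniformly bounded below, such that $g_s$ is at least $2\epsilon$ times larger on one than on the other.

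### 2.3 Algorithms: distributed particle filters

At time $t$, slot $i$ holds a state $X_t^i$ and a weight $w_t^i\ge0$, with $\sum_iw_t^i=1$. The estimates are
$$\hat\pi_t=\sum_iw_t^i\delta_{X_t^i},\qquad \hat Z_t=\prod_{s<t}\hat\pi_s(g_s).$$
The initial states are i.i.d. from $\pi_0$ and independent of the initial weights. Let $\mathcal F_t$ be the history up to and including the states at time $t$. A *distributed particle filter* repeats two steps.

1. **Resampling.** Choose an ancestor $\mathrm{an}(i)$ and a weight $w_{t+1}^i$ for every slot, by any randomised rule satisfying
$$\mathbf E\Big[\sum_{i:\,\mathrm{an}(i)=j}w_{t+1}^i\,\Big|\,\mathcal F_t\Big]=\frac{w_t^j\,g_t(X_t^j)}{\hat\pi_t(g_t)}\qquad\text{for all }j.\tag{1}$$
2. **Propagation.** Draw $X_{t+1}^i\sim M_{t+1}(X_t^{\mathrm{an}(i)},\cdot)$, independently over $i$.

Condition (1) is the usual unbiasedness requirement, and it gives $\mathbf E\hat Z_t=Z_t$. It is satisfied by multinomial, systematic and adaptive resampling, local exchange, interacting islands, and $\alpha$SMC with doubly stochastic matrices.

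If a slot of positive weight has its ancestor on another node, the ancestor's state must be delivered along links of $G$. Copying a state within a node is free. Let $T_t$ be the total number of link crossings by particle states in step $t$. The *traffic* of the filter is $\limsup_{t\to\infty}t^{-1}\sum_{s<t}\mathbf ET_s$. Its accuracy is measured by
$$\mathcal E=\sup_{t\ge0}\,\sup_{|\varphi|\le1}\mathbf E\big(\hat\pi_t(\varphi)-\pi_t(\varphi)\big)^2,\qquad \mathcal D=\sup_{t\ge1}\frac1t\,\mathbf E\log\frac{Z_t}{\hat Z_t}.$$
Expectations are over all the randomness of the algorithm.

## 3 Main result: optimal accuracy for a given amount of communication

For a budget $B\ge0$, let
$$N_B=m\,\min\{n,\;1+mB\}.$$

**Theorem 1.** *Let $G$ be any connected graph on $n$ nodes, let $m\ge1$ and $B\ge0$, and let Assumptions 1 and 2 hold.*

*(i) There is a distributed particle filter, depending only on $G,m,B,\delta$, with $\mathbf ET_t\le B$ for all $t$ and*
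$$\mathcal E\le\frac C{N_B},\qquad \mathcal D\le\frac C{N_B},\qquad \mathbf E\big(\hat Z_t/Z_t\big)^2\le e^{Ct/N_B}\quad\text{for all }t.$$
*Each link carries at most $C/m$ particles per step in expectation. The constant $C$ depends only on $\delta$ and $\beta$.*

*(ii) If Assumption 3 also holds, every distributed particle filter with traffic at most $B$ satisfies*
$$\mathcal E\ge\frac c{N_B},\qquad \mathcal D\ge\frac c{N_B},$$
*where $c>0$ depends only on $\delta$ and $\kappa$.*

Without communication, the network is worth a single node. Each particle transmitted per step then adds the equivalent of about $m^2$ particles, until the centralised accuracy $1/(nm)$ is reached at $B\asymp n/m$. The order is the same on a path as on the complete graph.

The dependence on $m$ comes from concentration. In each step the total weight of a node is multiplied by an average of $m$ terms, so it takes about $m$ steps to drift by a constant factor. Part (ii) shows that this drift has to be corrected. Part (i) shows that a bounded number of particles per node is enough for each correction.

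The filter in part (i) orders the nodes along a tour of a spanning tree and groups them into dyadic blocks. In each step, level $j$ is selected with probability of order $j^2/(m2^j)$. Every block of $2^j$ nodes then draws $O(j^4)$ particles from its pooled population, restarts all its nodes from them, and divides its weight equally. If no level is selected, each node resamples locally.

### 3.1 Linear speed-up in runtime

Suppose that simulating a particle takes one unit of time and that sending it over a link takes $\tau$ units. An exchange at level $j$ takes $O(2^j)$ communication rounds with $O(j^4)$ particles per message. The expected time per step is therefore $O(m+\tau\log^7(2n)/m)$, against $nm$ for a single machine of the same accuracy. The speed-up is linear in $n$ for all $\tau\lesssim m^2/\log^7(2n)$. A method that sends a constant fraction of each node's particles over a link needs $\tau=O(1)$.

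**Exchanges of bounded range.** The filter above occasionally moves a particle across the network within one step. This can be avoided.

**Theorem 2.** *Let Assumptions 1 and 2 hold. There is $C=C(\delta,\beta)$ such that, for every connected graph on $n\ge2$ nodes and every $m\ge C\log^2n$, some distributed particle filter satisfies*
$$\mathcal E\le\frac C{nm},\qquad\mathcal D\le\frac C{nm},\qquad\mathbf E(\hat Z_t/Z_t)^2\le e^{Ct/(nm)}.$$
*No message travels more than three links in a step, and each link carries at most $C\log^4(n)/m$ particles per step in expectation.*

## 4 General result: sampling noise and mixing on the network

Both upper bounds are instances of one template. It runs on $n$ *sites* with $m$ slots each, where a site is a node or a small group of nodes.

Each particle carries an *address* $a$ in a space $\mathsf A$, which determines its site $v(a)$. Let $\lambda$ be a law on $\mathsf A$ under which $v(a)$ is uniform. A *schedule* is an i.i.d. sequence $(\mathcal C_t,k_t,P_t)_{t\ge0}$ taking finitely many values and known to all sites. Here $\mathcal C_t$ is a partition of the sites, $k_t\in\{1,2,\dots,\infty\}$, and $P_t$ is a Markov kernel on $\mathsf A$ with $\lambda P_t=\lambda$. Let $\omega_t$ be the size of the largest block of $\mathcal C_t$.

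For a probability measure $\mu$ on $\mathsf A\times\mathsf X$ and a set of sites $I$, write $\mu(I)$ for the mass of $\{v(a)\in I\}$. Define the *sampling operation*
$$\mathsf S_{\mathcal C,k}\,\mu=\sum_{I\in\mathcal C}\frac{\mu(I)}k\sum_{i=1}^k\delta_{\zeta^{I,i}},\qquad \zeta^{I,i}\sim\mu(\,\cdot\mid v(a)\in I)\ \text{ independently}.$$
Blocks of zero mass are omitted, and $\mathsf S_{\mathcal C,\infty}$ is the identity. Write $\mathsf S$ for the operation with singleton blocks and $k=m$. Starting from $\bar\mu_0=\lambda\otimes\pi_0$, the template is
$$\mu_t=\mathsf S\bar\mu_t,\qquad\tilde\mu_t=\frac{g_t\,\mu_t}{\mu_t(g_t)},\qquad\nu_t=\mathsf S_{\mathcal C_t,k_t}\tilde\mu_t,\qquad\bar\mu_{t+1}=\nu_t(P_t\otimes M_{t+1}).\tag{2}$$

The particles at time $t$ are the atoms of $\mu_t$. When $k_t<\infty$ we call the atoms of $\nu_t$ *seeds*. Both sampling operations are unbiased, so (1) holds. Sites can store unnormalised weights, so global normalisation is needed only to read out an estimate.

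Let $p_t\in\mathbb R^n$ be the site marginal of $\bar\mu_t$, which is also that of $\mu_t$. Mixing is measured by
$$q_\ell=\mathbf E\sup_a\big\|\text{site marginal of }\delta_aP_0\cdots P_{\ell-1}-u\big\|^2,\qquad K=\sum_{\ell\ge0}q_\ell .$$
The squared norm is the probability, in excess of $1/n$, that two independent walks started at $a$ and following the schedule occupy the same site after $\ell$ steps.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and suppose that*
$$\mathbf E[\omega_0/k_0]\le\frac1m\qquad\text{and}\qquad K\le\frac m{32\delta^8}.\tag{3}$$
*Then the filter (2) satisfies, for all $t$,*
$$\mathbf E\|p_t\|^2\le\frac2n,\qquad\mathcal E\le\frac{8\beta^2\delta^4}{nm},\qquad\mathbf E(\hat Z_t/Z_t)^2\le\Big(1+\frac{4\delta^8}{nm}\Big)^t.$$

The first condition in (3) says that compressing to seeds adds, on average, no more noise than local resampling does. The second says that weight spreads quickly enough to absorb this noise. It becomes weaker as $m$ grows, which is why communication can become rarer.

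## 5 Future directions

**Higher moments.** Theorem 1 concerns mean squared error, averaged over the schedule. Just after a rare high-level exchange, few distinct ancestors remain and the conditional error is larger. We do not determine the traffic needed for errors of order $(nm)^{-1/2}$ in $L^p$ with $p>2$.

**Bounded range.** Theorem 2 matches the lower bound only up to logarithmic factors. The optimal factors may depend on the graph.

**Weaker assumptions.** We have not optimised the dependence on $\delta$. It would also be useful to replace Assumption 1 by drift conditions suited to non-compact state spaces.

## References

[1] C. Andrieu, A. Doucet and R. Holenstein. Particle Markov chain Monte Carlo methods. *J. R. Stat. Soc. B*, 2010.

[2] I. Benjamini, R. Pemantle and Y. Peres. Unpredictable paths and percolation. *Ann. Probab.*, 1998.

[3] M. Bolić, P. Djurić and S. Hong. Resampling algorithms and architectures for distributed particle filters. *IEEE Trans. Signal Process.*, 2005.

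[4] F. Cérou, P. Del Moral and A. Guyader. A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Ann. Inst. H. Poincaré Probab. Stat.*, 2011.

[5] F. Comets. *Directed Polymers in Random Environments*. Springer, 2017.

[6] P. Del Moral. *Feynman–Kac Formulae*. Springer, 2004.

[7] N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. Foster and A. Krishnamurthy. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.

[8] N. Gordon, D. Salmond and A. Smith. Novel approach to nonlinear/non-Gaussian Bayesian state estimation. *IEE Proc. F*, 1993.

[9] O. Häggström and E. Mossel. Nearest-neighbor walks with low predictability profile and percolation in $2+\varepsilon$ dimensions. *Ann. Probab.*, 1998.

[10] K. Heine and N. Whiteley. Fluctuations, stability and instability of a distributed particle filter with local exchange. *Stoch. Process. Appl.*, 2017.

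[11] K. Heine, N. Whiteley and A. T. Cemgil. Parallelizing particle filters with butterfly interactions. *Scand. J. Stat.*, 2020.

[12] A. Lee and N. Whiteley. Forest resampling for distributed sequential Monte Carlo. *Stat. Anal. Data Min.*, 2016.

[13] C. Maddison et al. Filtering variational objectives. *NeurIPS*, 2017.

[14] L. Martino, V. Elvira and G. Camps-Valls. Group importance sampling for particle filtering and MCMC. *Digit. Signal Process.*, 2018.

[15] J. Míguez and M. Vázquez. A proof of uniform convergence over time for a distributed particle filter. *Signal Process.*, 2016.

[16] D. Richards and P. Rebeschini. Optimal statistical rates for decentralised non-parametric regression with linear speed-up. *NeurIPS*, 2019.

[17] M. Sekanina. On an ordering of the set of vertices of a connected graph. *Publ. Fac. Sci. Univ. Brno*, 1960.

[18] D. Sen and A. Thiery. Particle filter efficiency under limited communication. arXiv:1904.09623, 2019.

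[19] C. Umrigar, M. Nightingale and K. Runge. A diffusion Monte Carlo algorithm with very small time-step errors. *J. Chem. Phys.*, 1993.

[20] C. Vergé, C. Dubarry, P. Del Moral and E. Moulines. On parallel implementation of sequential Monte Carlo methods: the island particle model. *Stat. Comput.*, 2015.

[21] N. Whiteley, A. Lee and K. Heine. On the role of interaction in sequential Monte Carlo algorithms. *Bernoulli*, 2016.

## A Remarks

**Role of unbiasedness.** The lower bound needs (1). Independent filters can be combined with equal weights [20], or with weights computed over a finite time window [19], without moving any particles. Such combinations violate (1) and give up the exact unbiasedness of $\hat Z_t$ on which [1] relies.

**What is counted.** The lower bound uses only the number of nodes that send or receive a particle. It therefore holds even if scalars are free and a message of any size counts as one transmission. Apart from reading out estimates, our filters send only particles, their addresses and a bounded number of scalars per particle.

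**Tuning.** The schedules require a shared random seed and an upper bound on $\delta$. They do not require transition densities.

## B Proof scheme

**Upper bound.** We follow a prediction of the final site weights, obtained by running the exact model and the routing kernels from the current particles. This prediction changes only at sampling operations. An operation at time $s$ has variance of order $\|p_s\|^2/m$, and the part of it that survives until time $t$ is measured by $q_{t-s-1}$. This gives the closed inequality
$$\mathbf E\|p_t\|^2\le\frac1n+\frac{16\delta^4}m\sum_{s<t}q_{t-s-1}\,\mathbf E\|p_s\|^2 .\tag{4}$$
It concerns normalised weights, so it remains useful for $t\gg nm$, when $\hat Z_t$ no longer concentrates.

**Lower bound.** We weight each particle by its expected future likelihood and apply a concave potential to the resulting node masses. A transmission raises the potential by a bounded amount. Propagation lowers it by order $1/m$, whether the mass is spread over many nodes or concentrated on a few. The net decrease is reflected in $\log\hat Z_t$.

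## C Proofs

### C.1 One sampling operation

The *noise* of the operation $\nu=\mathsf S_{\mathcal C,k}\mu$ is $\sigma^2=\sum_{I\in\mathcal C}\mu(I)^2/k$.

**Lemma 4.** *Let $h>0$ satisfy $\sup h\le\delta\inf h$, and let $b$ be vector-valued with $\|b\|\le\bar b$. Put $R(\mu)=\mu(hb)/\mu(h)$. Then*

*(a)* $\mathbf E\|R(\nu)-R(\mu)\|^2\le4\delta^2\bar b^2\sigma^2$,

*(b)* $\mathbf E\|R(\nu)\|^2\le\|R(\mu)\|^2+8\delta^2\bar b^2\sigma^2$,

*(c)* $\mathbf E\|\nu(hb)\|^2\le\|\mu(hb)\|^2+\delta^2\bar b^2\sigma^2\mu(h)^2$.

*Proof.* Rescale so that $1\le h\le\delta$. The draws are independent, so every bounded vector-valued $f$ satisfies
$$\mathbf E\nu(f)=\mu(f),\qquad \mathbf E\|\nu(f)-\mu(f)\|^2\le\sigma^2\sup\|f\|^2.$$
Taking $f=hb$ gives (c).

Let $U=\nu\big(h(b-R(\mu))\big)$. Then $\mathbf EU=0$, $\mathbf E\|U\|^2\le4\delta^2\bar b^2\sigma^2$ and $R(\nu)-R(\mu)=U/\nu(h)$. Since $\nu(h)\ge1$, this gives (a). By Cauchy–Schwarz,
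$$\|\mathbf ER(\nu)-R(\mu)\|=\Big\|\mathbf E\Big[U\Big(\frac1{\nu(h)}-\frac1{\mu(h)}\Big)\Big]\Big\|\le\mathbf E\big[\|U\|\,|\nu(h)-\mu(h)|\big]\le2\delta^2\bar b\sigma^2.$$
Expanding $\|R(\nu)\|^2$ around $R(\mu)$, and using $\|R(\mu)\|\le\bar b$ and (a), gives (b). ∎

### C.2 Proof of Theorem 3

Fix $t$. Write $h_s=h_{s,t}$, and $\tilde h_s=M_{s+1}h_{s+1}$ for $s<t$. Then $h_s=g_s\tilde h_s$, and both functions satisfy the hypothesis of Lemma 4. We always apply that lemma conditionally on the whole schedule and on all earlier draws.

Suppose that $\tilde f_s=(P_s\otimes M_{s+1})f_{s+1}$ and $f_s=g_s\tilde f_s$. By (2),
$$\hat Z_s\,\mu_s(f_s)=\hat Z_{s+1}\,\tilde\mu_s(\tilde f_s),\qquad\nu_s(\tilde f_s)=\bar\mu_{s+1}(f_{s+1}).\tag{5}$$
Hence $\hat Z_s\bar\mu_s(f_s)$, and any ratio of two such quantities, changes from $s$ to $s+1$ only through the two operations $\bar\mu_s\mapsto\mu_s$ and $\tilde\mu_s\mapsto\nu_s$.

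Reweighting increases a site mass by at most a factor $\delta$. By Cauchy–Schwarz within blocks, the noises of the two operations therefore satisfy
$$\sigma_{s,1}^2=\frac{\|p_s\|^2}m,\qquad\sigma_{s,2}^2\le\delta^2\,\frac{\omega_s}{k_s}\,\|p_s\|^2.\tag{6}$$

For $s\le r\le t$, let $b_s^r(a)$ be the site marginal of $\delta_aP_s\cdots P_{r-1}$ minus $u$, and let $\bar b_s^r=\sup_a\|b_s^r(a)\|$. For $s<r$ we have $b_s^r=P_sb_{s+1}^r$, so $\bar b_s^r\le\bar b_{s+1}^r$. Identity (5) applies to $f_s=h_sb_s^r$ and $\tilde f_s=\tilde h_sb_s^r$. Moreover $\bar\mu_0(h_0b_0^r)=0$, because $\lambda$ is invariant.

Let $W\ge0$ be determined by the run up to $\bar\mu_s$. The three quantities $W\|p_s\|^2$, $\omega_s/k_s$ and $\bar b_{s+1}^r$ are independent. So (3) and (6) give, for $s<r$,
$$\mathbf E\big[W(\bar b_s^r)^2(\sigma_{s,1}^2+\sigma_{s,2}^2)\big]\le\frac{2\delta^2}m\,q_{r-s-1}\,\mathbf E\big[W\|p_s\|^2\big].\tag{7}$$

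**Site weights.** The ratio $\bar\mu_s(h_sb_s^t)/\bar\mu_s(h_s)$ equals $0$ at $s=0$ and $p_t-u$ at $s=t$. Apply Lemma 4(b) to each operation and use (7) with $W=1$. Since $\|p_t\|^2=1/n+\|p_t-u\|^2$, this proves (4). By (3) we have $16\delta^4K/m\le1/2$, and induction on $t$ gives $\mathbf E\|p_t\|^2\le2/n$.

**Filtering error.** Let $|\varphi|\le1$ and $\varphi_s=Q_{s,t}\varphi/h_s$. Identity (5) applies to $f_s=h_s\varphi_s$ and $\tilde f_s=\tilde h_s\varphi_s$. The corresponding ratio starts at $\pi_t(\varphi)$, and it equals $\hat\pi_t(\varphi)$ after the operation $\bar\mu_t\mapsto\mu_t$.

Apply Lemma 4(a) to $\varphi_s$ minus the midpoint of its range. An operation at time $s$ then changes the ratio by at most $\delta\operatorname{osc}(\varphi_s)(\mathbf E\sigma^2)^{1/2}$ in $L^2$. By (6), $\mathbf E\sigma_{s,1}^2\le2/(nm)$ and $\mathbf E\sigma_{s,2}^2\le2\delta^2/(nm)$. Minkowski's inequality and Assumption 2 give
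$$\big(\mathbf E(\hat\pi_t(\varphi)-\pi_t(\varphi))^2\big)^{1/2}\le\beta\delta(1+\delta)\sqrt{2/(nm)},$$
which implies the bound on $\mathcal E$.

**Likelihood.** Let $Y_s=\hat Z_s\bar\mu_s(h_s)/Z_t$. By (5), this is a martingale with $Y_0=1$ and $Y_t=\hat Z_t/Z_t$. Put $z_s=\mathbf EY_s^2$, which is non-decreasing, and $d_s=\mathbf E[Y_s^2\|p_s\|^2]$.

Between the two operations at time $s$, the martingale has value $\hat Z_s\mu_s(h_s)/Z_t\le\delta Y_s$. Lemma 4(c) with $b=1$, together with (3) and (6), gives
$$z_{s+1}\le z_s+\frac{2\delta^6}m\,d_s.\tag{8}$$

For $r\le t$, let $V(v)=\hat Z_r\bar\mu_r(h_r1_{\{v(a)=v\}})/Z_t$. Then $|V|=Y_r$ and $V(v)\ge Y_rp_r(v)/\delta$. Also $V-Y_ru=\hat Z_r\bar\mu_r(h_rb_r^r)/Z_t$. Lemma 4(c) and (7) with $W=\delta^2Y_s^2$ give
$$\mathbf E\|V-Y_ru\|^2\le\frac{2\delta^6}m\sum_{s<r}q_{r-s-1}d_s.$$
Since $\|V\|^2=Y_r^2/n+\|V-Y_ru\|^2$, it follows that
$$d_r\le\delta^2\,\mathbf E\|V\|^2\le\frac{\delta^2z_r}n+\frac{2\delta^8K}m\max_{s<r}d_s .$$
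As $2\delta^8K/m\le1/2$, induction gives $d_r\le2\delta^2z_r/n$. Substituting in (8) yields $z_{s+1}\le(1+4\delta^8/(nm))z_s$. ∎

### C.3 Filtering error controls likelihood bias

**Lemma 5.** *Under Assumption 1, every distributed particle filter satisfies $\mathcal D\le5\delta^3\mathcal E$.*

*Proof.* Fix $t\ge1$ and write $h_s=h_{s,t}$. We have $\hat Z_t/Z_t=\prod_{s=0}^{t-1}\rho_s$, where
$$\rho_0=\frac{\hat\pi_0(h_0)}{\pi_0(h_0)},\qquad\rho_s=\frac{\hat\pi_{s-1}(g_{s-1})\,\hat\pi_s(h_s)}{\hat\pi_{s-1}(h_{s-1})}\quad(s\ge1).$$
The initialisation and (1) give $\mathbf E\rho_s=1$. Each $\rho_s$ is a ratio of two averages of $h_s$, so $\rho_s\le\delta$. Therefore
$$-\mathbf E\log\rho_s=\mathbf E[\rho_s-1-\log\rho_s]\le\tfrac\delta2\,\mathbf E\log^2\rho_s .$$

Replacing every $\hat\pi$ by $\pi$ turns $\rho_s$ into $1$. So $\log\rho_s$ is a signed sum of at most three terms $\log\hat\pi_r(f)-\log\pi_r(f)$, where $f$ can be rescaled to take values in $[1/\delta,1]$. Each term is at most $\delta|\hat\pi_r(f)-\pi_r(f)|$ in absolute value. Hence $\mathbf E\log^2\rho_s\le9\delta^2\mathcal E$, and summing over $s$ proves the claim. ∎

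### C.4 Proofs of the upper bounds

By Theorem 3 and Lemma 5, it suffices to construct schedules satisfying (3) and to count their traffic. Let $\Gamma=\lceil128\delta^8\rceil$.

**Ordering the nodes.** We use a classical ordering [17]. Let $n'\le n$ be a power of two, and take a subtree of $G$ with $n'$ nodes. The remaining nodes keep zero weight. The closed depth-first tour of the subtree uses each of its links twice. Mark nodes of even depth at their first visit and nodes of odd depth at their last visit, and order the nodes by their marks.

Every second step of the tour leaves a node of odd depth. Such a step ends at a mark if it goes down, and starts at a mark if it goes up. So cyclically consecutive nodes are at most three tour steps apart.

**Proof of Theorem 1(i).** First suppose $m\ge6\Gamma$. Take the sites to be the $n'$ nodes, and let the address of a particle be its site. For $1\le j\le\log_2n'$, put
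$$r_j=\frac{\Gamma j^2}{m2^j},\qquad k^{(j)}=2\Gamma j^4 .$$
Since $\sum_jj^22^{-j}=6$, we have $\sum_jr_j\le1$.

With probability $r_j$, the schedule selects level $j$. Then $\mathcal C_t$ consists of the dyadic blocks of $2^j$ consecutive sites, $k_t=k^{(j)}$, and $P_t$ sends a site to a uniform site of its block. With the remaining probability it selects level $0$, for which $k_t=\infty$ and $P_t$ is the identity. The first condition in (3) holds because
$$\mathbf E[\omega_0/k_0]=\sum_j\frac{r_j2^j}{k^{(j)}}\le\frac1{2m}\sum_{j\ge1}\frac1{j^2}\le\frac1m .$$

A product of the kernels $P_t$ averages over blocks of the highest level selected so far. If that level is $j-1$, the squared distance to $u$ is at most $2^{1-j}$. At the top level it is zero. The running maximum stays at $j-1$ for at most $1/r_j$ steps in expectation. Hence
$$K\le\sum_j\frac{2^{1-j}}{r_j}\le\frac{2m}\Gamma\sum_{j\ge1}\frac1{j^2}\le\frac{4m}\Gamma\le\frac m{32\delta^8}.$$

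An exchange at level $j$ is carried out by two sweeps along each block's segment of the tour. The forward sweep carries the running total weight and $k^{(j)}$ samples. Each site replaces each sample independently by a local draw, with probability equal to its share of the updated total. This produces independent draws from the pooled population. The return sweep distributes these seeds and the total weight.

Segments of distinct blocks are disjoint, so a link carries at most $4k^{(j)}$ particles. Its expected load is at most
$$4\sum_jr_jk^{(j)}\le\frac{8\Gamma^2}m\sum_{j\ge1}j^62^{-j}=O(\Gamma^2/m).$$

Now suppose $m<6\Gamma$. Let $n_0$ be the smallest power of two with $n_0\ge6\Gamma$, and merge each run of $\min\{n',n_0\}$ consecutive nodes into one site. Either there is a single site, in which case $K=0$ and level $0$ suffices, or every site has at least $6\Gamma$ slots and the schedule above applies. Sharing all particles within each site adds at most $2n_0m$ crossings per link and step. This is $O(\Gamma^3/m)$, because $m<6\Gamma$.

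In both cases each link of the subtree has expected load at most $C_1/m$, for some $C_1=C_1(\delta)\ge1$. The total is at most $C_1(n'-1)/m$. Choose $n'$ to be the largest power of two not exceeding $\min\{n,1+mB/C_1\}$. Then $\mathbf ET_t\le B$ and $n'm\ge N_B/(2C_1)$. ∎

**Proof of Theorem 2.** Let $n'$ be the largest power of two not exceeding $n$, and label the ordered nodes $0,\dots,n'-1$. Let $\Lambda$ be the smallest power of two with $\Lambda\ge2\log_2n'+2$, and put $J=\log_2(n'\Lambda)$. Then $J+1\le\Lambda=O(\log n)$.

An address is a tuple $(y,\chi,U_0,\dots,U_J)$. It consists of a position $y\in\mathbb R/n'\mathbb Z$, a counter $\chi\in\mathbb Z/2^J\mathbb Z$ and velocities $U_j\in[0,1/\Lambda]$. Its site is $\lfloor y\rfloor$, and $\lambda$ is the product of the uniform laws.

Following the construction in [9], a *move* has three parts:

1. Redraw $U_j$ uniformly for every $j$ such that $2^j$ divides $\chi$.
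2. Add $\sum_jU_j$ to $y$.
3. Add $1$ to $\chi$.

Each part preserves $\lambda$. Since $\sum_jU_j\le1$, the site either stays the same or advances by one.

Let $k=\Gamma\Lambda^2$, which is at most $m$ if $C$ is large enough. With probability $k/m$, the schedule uses singleton blocks, $k_t=k$ and the move kernel. Otherwise $k_t=\infty$ and $P_t$ is the identity. Thus $\mathbf E[\omega_0/k_0]=1/m$.

To bound $K$, fix a starting address and $j\le J$, and suppose that at least $2^{j+1}-1$ moves are made. One of the first $2^j$ moves draws a fresh $U_j$, which is then used in exactly $2^j$ moves. The final position therefore contains an independent summand that is uniform on $[0,2^j/\Lambda]$.

Since $2^j/\Lambda\le n'$, every site then has probability at most $\Lambda2^{-j}$. This also bounds the squared distance to $u$. For $j=J$ the site is exactly uniform. Summing the squared distance over the number of moves gives at most
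$$1+\sum_{j=0}^{J-1}2^{j+1}\cdot\Lambda2^{-j}\le2\Lambda^2 .$$
The number of moves stays at each value for $m/k$ steps in expectation. So $K\le2\Lambda^2m/k=2m/\Gamma$, and (3) holds.

In a move, each site sends its $k$ seeds and its total weight to the next site, at most three links away. The expected load of a link is at most $2k\cdot k/m=O(\Gamma^2\log^4(n)/m)$. ∎

### C.5 Proof of the lower bound

By Lemma 5, it suffices to bound $\mathcal D$ from below. Fix $t\ge2$ and write $h_s=h_{s,t}$. For $0\le s<t$, define a vector indexed by nodes,
$$V_s(v)=\frac{\hat Z_s}{Z_t}\sum_{i\in v}w_s^i\,h_s(X_s^i).$$
Then $\mathbf E|V_0|=1$ and $|V_{t-1}|=\hat Z_t/Z_t$. Put
$$\eta=\frac\kappa{96\delta^2m},\qquad H=2+\frac{4B}\eta,\qquad\Psi(V)=H|V|+\sum_v\min\big\{\sqrt{H\,V(v)\,|V|},\;|V|\big\}.$$
The function $\Psi$ is concave on the non-negative orthant, and $H|V|\le\Psi(V)\le(H+n)|V|$. We follow the concave potential
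$$\Phi(V)=H\log|V|+\log\Psi(V)$$
through the step from $s-1$ to $s$, for $1\le s<t$.

**Resampling.** Let $\mathcal G_s$ be the history just before the states $X_s^i$ are drawn, and let
$$\bar V_s(v)=\mathbf E[V_s(v)\mid\mathcal G_s]=\frac{\hat Z_s}{Z_t}\sum_{i\in v}w_s^i\,(M_sh_s)\big(X_{s-1}^{\mathrm{an}(i)}\big).$$
Let $O_s(v)$ be the same sum taken over the slots $i$ with $\mathrm{an}(i)\in v$. Then $|O_s|=|\bar V_s|$, and (1) gives $\mathbf E[O_s\mid\mathcal F_{s-1}]=V_{s-1}$.

The vectors $O_s$ and $\bar V_s$ differ only at nodes that send or receive a particle, and there are at most $2T_{s-1}$ such nodes. Each term of the sum in $\Psi$ lies between $0$ and the total mass. Hence
$$\Psi(\bar V_s)\le\Psi(O_s)+2T_{s-1}|O_s|\le\Psi(O_s)\,(1+2T_{s-1}/H).$$
Jensen's inequality now gives
$$\mathbf E\Phi(\bar V_s)\le\mathbf E\Phi(V_{s-1})+\frac2H\,\mathbf ET_{s-1}.\tag{9}$$

**Propagation.** Condition on $\mathcal G_s$ and ignore nodes of zero mass. We have $V_s(v)=\bar V_s(v)\xi_v$, where the $\xi_v$ are independent, have mean one and lie in $[1/\delta,\delta]$. By Assumption 3, each $\xi_v$ is a convex combination of at most $m$ independent variables of variance at least $\kappa$. So $\operatorname{Var}\xi_v\ge\kappa/m$.

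Let $y=\bar V_s/|\bar V_s|$ and $S=\sum_vy_v\xi_v=|V_s|/|\bar V_s|$. Call a node *light* if $y_v<1/H$, and let $L$ be the total $y$-mass of the light nodes. Since $S\le\delta$ and $\|y\|^2\ge(1-L)/H$, Taylor's formula gives
$$\mathbf E[\log S\mid\mathcal G_s]\le-\frac{\operatorname{Var}S}{2\delta^2}\le-\eta\|y\|^2\le-\frac\eta H(1-L).\tag{10}$$

For a light node we have $y_v\le1/2$, so $\mathbf E(\xi_v-S)^2\ge(1-y_v)^2\operatorname{Var}\xi_v\ge\kappa/(4m)$. Therefore
$$\mathbf E\sqrt{\xi_vS}=1-\tfrac12\mathbf E\big(\sqrt{\xi_v}-\sqrt S\big)^2\le1-\frac{\mathbf E(\xi_v-S)^2}{8\delta}\le1-3\eta .$$

In $\Psi(V_s)$, bound each minimum by its first argument at light nodes and by its second argument elsewhere. With $F=\sum_{v\text{ light}}\sqrt{Hy_v}$, this gives
$$\mathbf E[\Psi(V_s)\mid\mathcal G_s]\le\Psi(\bar V_s)-3\eta F\,|\bar V_s|.$$
At most $H$ nodes are not light, so $\Psi(\bar V_s)\le(2H+F)|\bar V_s|$. Also $F\ge HL$, so $F/(2H+F)\ge L/3$. By Jensen's inequality,
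$$\mathbf E[\log\Psi(V_s)\mid\mathcal G_s]\le\log\Psi(\bar V_s)-\eta L.\tag{11}$$
Adding $H$ times (10) to (11), we obtain
$$\mathbf E\Phi(V_s)\le\mathbf E\Phi(\bar V_s)-\eta.\tag{12}$$

**Final bound.** Sum (9) and (12) over $s=1,\dots,t-1$. The difference $\Phi(V)-(H+1)\log|V|$ lies in $[\log H,\log(H+n)]$, and $\mathbf E\log|V_0|\le0$. Hence
$$(H+1)\,\mathbf E\log\frac{Z_t}{\hat Z_t}\ge(t-1)\eta-\frac2H\sum_{s<t}\mathbf ET_s-\log(1+n).$$
Divide by $t$ and let $t\to\infty$. Since $2B/H\le\eta/2$,
$$\mathcal D\ge\frac\eta{2(H+1)}=\frac\eta{6+8B/\eta}\ge\frac{c(\delta,\kappa)}{m(1+mB)}.$$

Finally, Jensen's inequality gives $\mathbf E\log|\bar V_s|\le\mathbf E\log|V_{s-1}|$. Using $\|y\|^2\ge1/n$ in the middle bound of (10), we get $\mathbf E\log|V_s|\le\mathbf E\log|V_{s-1}|-\eta/n$. Hence $\mathcal D\ge\eta/n$. The two lower bounds together give $\mathcal D\ge c/N_B$, which proves Theorem 1(ii). ∎
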